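# Bayes factors for latent-class models at regular truths: from one spurious class to any number

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes factors are expected to reject superfluous mixture components, if slowly. Schwartz and Sen computed rates and constants for one component against two, and left more components open. We show that with more components even the sign of the rate can change. Our examples are correctly specified latent-class models under uniform priors. The truths are specially constructed but regular: the representation with the fewest classes is unique, its parameters are positive, and its Fisher information is nonsingular. At one such truth with 19 classes, the Bayes factor in favor of 20 classes grows at least like $N^3$. Failure also occurs when all features are binary. For any $256<G\le g_{\max}$ we construct, on a table whose size grows with $G$, a regular truth with 256 classes at which the posterior on $\{1,\dots,g_{\max}\}$ converges to $G$. In the other direction, with at least four features, Bayes factors are consistent at every positive parameter for which two features have linearly independent class profiles. One such feature is not enough.

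**Keywords:** marginal likelihood; Bayes factor; latent-class model; singular learning theory; nonnegative rank; model selection.

## 1 Introduction

The number of classes in a latent-class model is often chosen by comparing evidences. A model with too many classes fits as well as the correct one, so the comparison depends on how much prior mass each model places near the true distribution. The larger model is expected to place less.

Schwartz and Sen (2026) made this quantitative at one-class truths. With $N$ observations, the Bayes factor for one class against two grows like $N^{1/2}$ for three binary features and for $3\times3$ tables. It grows like $N^{1/4}$ for binomial mixtures, and it stays bounded for a single binary variable. Their sample-size laws come from inverting such rates, and they list more than two components as an open problem. We show that no law of this kind holds at every regular truth with more classes. The evidence can favor the larger model by an arbitrarily high power of $N$, and the selected number of classes is not bounded by any function of the true number.

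### 1.1 Known results

When finite mixtures of all orders are identifiable, Doob's theorem gives consistency for the number of components at almost every parameter (Nobile, 1994; Miller, 2022). Results at a given truth hold under stronger identifiability conditions (Chambaz and Rousseau, 2008; Rousseau and Mengersen, 2011; Guha et al., 2021). Latent-class models are generically identifiable up to an order that depends on the table (Allman et al., 2009). They are never identifiable at all orders, since every table is a mixture with one class per cell. The target of model selection is therefore the least number of classes that reproduces the truth.

The best-known inconsistency results concern the number of occupied clusters under an infinite-mixture prior (Miller and Harrison, 2014) and misspecified components (Cai et al., 2021). Neither mechanism operates here.

The power of $N$ in the evidence is the learning coefficient of Watanabe (2009). It has been studied for two-class models (Rusakov and Geiger, 2005) and for matrix factorizations (Hayashi, 2021; Hayashi et al., 2026). Its generic values are the inputs of the singular BIC (Drton and Plummer, 2017). We know of no published example in which adding classes lowers the learning coefficient at a regular truth.

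### 1.2 Contributions and techniques

All results hold under uniform priors, both on expected-count data and in probability on sampled data.

**A condition for consistency (Section 3).** Suppose the true parameters are positive, two features have linearly independent class profiles, and the other features have at least two free parameters per class. Then the Bayes factor favors the true order over every other by a power of $N$ (Theorem 1). No genericity is assumed.

**Spurious classes at regular truths (Section 4).** With one such feature, 20 classes can beat the true 19 by a factor of order at least $N^3$ (Theorem 2). With binary features only, the exponent can be exponential in the number of features (Theorem 3).

**Any number of spurious classes (Section 5).** At a regular truth with 256 classes, the posterior over a prescribed finite range of orders can converge to any larger order in that range (Theorem 4). The number of states of one feature grows with the selected order.

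Each construction starts from a table with many zeros and two decompositions. Nonnegativity forces the shorter one to be unique. The longer one has so many flat directions that it carries more prior mass. A small amount of noise then makes all parameters positive without changing either property.

Several tools are classical. We compute Jacobians as in Terracini (1911), and their rank is the effective dimension of Geiger et al. (1996). The support arguments adapt covering bounds for nonnegative rank (Yannakakis, 1991); see Wang and Yuan (2026) for uniqueness forced by nonnegativity. Section 5 uses a tensor analog of the gap between nonnegative rank and restricted nonnegative rank (Gillis and Glineur, 2012).

### 1.3 Organization

Section 2 reduces the evidence to local volume estimates. Sections 3–5 contain the results in the order above. Section 6 discusses limitations and open problems.

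## 2 Latent-class models and their evidence

### 2.1 Models, notation, and conventions

There are $F$ features, and feature $f$ has $k_f\ge2$ states. A table is an element of $\mathbb R^{k_1}\otimes\cdots\otimes\mathbb R^{k_F}$. The $g$-class model and its evidence at counts $U$ with total $N$ are

$$p(\omega)=\sum_{b=1}^g\sigma_b\,\theta_b^{(1)}\otimes\cdots\otimes\theta_b^{(F)},\qquad Z_g=\int\prod_v p_v(\omega)^{U_v}\,d\pi_g(\omega).$$

The weights $\sigma$ and the profiles $\theta_b^{(f)}$ are probability vectors. With $d=\sum_f(k_f-1)$, there are $P_g=g(d+1)-1$ parameters. Unless stated otherwise, each prior $\pi_g$ has a density bounded above and below by positive constants.

A *real representation* of a table $T$ is a solution of $p(\omega)=T$ in which the weights and each profile sum to one, with no sign restriction. It is a *representation* if all entries are nonnegative, and *interior* if all are positive. In examples we write tables without their normalizing constant, and we identify a class of nonzero weight with its term in the sum.

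A distribution $q$ is a **regular truth of order $r$** if:

1. it has exactly one $r$-class representation up to relabeling;
2. this representation is interior;
3. the Jacobian of $p$ there has full rank $P_r$, or equivalently the Fisher information is nonsingular.

Such a $q$ has no representation with fewer classes.

For a positive distribution $q$, we write $X\gtrsim Y$ if for every $B$ there is $c>0$ such that $X\ge cY$ for all large $N$ and all counts with $\|U-Nq\|\le B\sqrt N$. This covers expected-count data $U=Nq$. For independent samples from $q$ it implies $Y/X=O_p(1)$.

### 2.2 The cost of a representation

Let $\omega$ be a real representation of $T$. Consider the Lebesgue volume of the real parameters $\omega'$ in a ball about $\omega$ with $\|p(\omega')-T\|\le\delta$, as $\delta\to0$. We say that $\omega$ has

- *cost at least $\kappa$* if this volume is $O(\delta^\kappa)$ for some ball;
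- *cost at most $\kappa$* if it is at least a constant times $\delta^\kappa$ for every ball;
- *cost exceeding $\kappa$* if it has cost at least $\kappa+\eta$ for some $\eta>0$.

The cost corresponds to twice the local learning coefficient. A lower bound on the cost passes to nearby real representations. By compactness, if all $g$-class representations have cost exceeding $\kappa$, one $\eta$ serves for all of them. The next two lemmas are standard in singular learning theory, and we prove the forms we need.

**Lemma 1 (Evidence from cost).** *Let $q$ be positive and put $\bar Z_g=Z_g/\prod_vq_v^{U_v}$. If every $g$-class representation of $q$ has cost at least $\kappa$, then $N^{-\kappa/2}\gtrsim\bar Z_g$. If an interior one has cost at most $\kappa$, then $\bar Z_g\gtrsim N^{-\kappa/2}$.*

*Proof.* With $\hat q=U/N$, the log likelihood ratio of $p$ to $q$ is $N[\mathrm{KL}(\hat q\|q)-\mathrm{KL}(\hat q\|p)]$. Since $\mathrm{KL}\le\chi^2$, it is bounded below by a constant on $\|p-q\|\le N^{-1/2}$. This gives the second claim.

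By Pinsker's inequality the same quantity is at most $O(1)-N\|p-q\|^2/4$. Under the first hypothesis, compactness gives $\pi_g(\|p-q\|\le\delta)=O(\delta^\kappa)$. Summing over shells of width $N^{-1/2}$ gives the first claim. □

If $q$ has no $g$-class representation, the first claim holds for every $\kappa$.

**Lemma 2 (Cost from the Jacobian).** *Let the Jacobian have rank $\rho$ at a real representation $\omega$.*

1. *The cost is at least $\rho$.*
2. *The cost is at most $(P_g+\rho)/2$.*
3. *If $\omega$ lies on a $K$-dimensional manifold of real representations, the cost is at most $P_g-K$.*
4. *The cost exceeds $\rho$ unless the real representations near $\omega$ form a manifold of dimension $P_g-\rho$. In that case the rank is $\rho$ at all of them.*

*Proof.* Choose analytic coordinates $(u,w)$ at $\omega$ in which $u$ consists of $\rho$ linear functions of $p-T$. Then $\|p-T\|\le\delta$ forces $u=O(\delta)$, proving (1).

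A displacement of size $O(\sqrt\delta)$ in the kernel of the Jacobian and $O(\delta)$ in a complement changes $p$ by $O(\delta)$, proving (2). A tube about the manifold proves (3).

Finally, $\|p-T\|\le\delta$ also forces $p(0,w)-T=O(\delta)$. If this analytic function of $w$ is not identically zero, Weierstrass preparation bounds the volume of its sublevel sets near $\omega$ by $O(\delta^\eta)$. Otherwise the real representations are exactly $\{u=0\}$, and the rank along this manifold is $\rho$. □

The tangent space at a nonzero term $v_1\otimes\cdots\otimes v_F$ is spanned by the tensors obtained by replacing one factor with an arbitrary vector. It has dimension $d+1$. Let $\mathcal T(\omega)$ be the sum of these spaces over the nonzero terms, together with the lines through the product distributions of the classes of weight zero. The Jacobian has rank $\dim\mathcal T(\omega)-1$. When all weights are nonzero, it has full rank exactly when the tangent spaces are linearly independent.

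The *head* of a nonzero term is the product of its first $F-1$ factors, up to scale. A *slice* of a table is obtained by fixing the state of the last feature. In a representation, each slice is a nonnegative combination of heads. If the heads span a space $H$, then $\mathcal T\supseteq H\otimes\mathbb R^{k_F}$, so

$$\text{the cost is at least }\ k_F\dim H-1. \tag{2.1}$$

### 2.3 Moving to the interior

For a nonnegative table $T$ of total mass one, define $T_\varepsilon$ by resampling each feature independently and uniformly with probability $\varepsilon$.

**Lemma 3 (Smoothing).** *Fix $g$. For all sufficiently small $\varepsilon>0$:*

1. *if all $g$-class representations of $T$ have cost at least $\kappa$, so do those of $T_\varepsilon$;*
2. *if $T$ has a $g$-class representation with positive weights and cost at most $\kappa$, then $T_\varepsilon$ has an interior one with cost at most $\kappa$;*
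3. *if $T$ has a unique $g$-class representation up to relabeling, and its Jacobian has full rank, then $T_\varepsilon$ is a regular truth of order $g$.*

*Proof.* The noise acts on each feature by an invertible linear map that preserves sums. It therefore gives a bijection between the real representations of $T$ and of $T_\varepsilon$, preserving rank and cost. It makes nonnegative profiles positive, which proves (2).

The preimages of the nonnegative parameter space are compact and shrink to that space as $\varepsilon\to0$. So for small $\varepsilon$, every representation of $T_\varepsilon$ comes from any prescribed neighborhood of the representations of $T$. This proves (1). It also proves (3), since a representation of full rank has positive weights and is isolated among real representations. □

## 3 A condition for consistency

The hypothesis of the next theorem is the one used to decompose three-way arrays by simultaneous diagonalization (Leurgans et al., 1993), except that the remaining features need not separate the classes.

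**Theorem 1 (Two features with independent profiles).** *Let $q$ have an interior $r$-class representation in which the profiles of feature 1 are linearly independent, and so are those of feature 2. Suppose that $D=\sum_{f\ge3}(k_f-1)\ge2$. Then for each $g\ne r$ there is $\eta>0$ with $Z_r\gtrsim N^\eta Z_g$.*

With at least four features, this covers every interior truth of order one or two. Indeed, two classes that differ in at most one feature merge into a single class.

*Proof.* The margin $M_0$ of the first two features has rank $r$, so there is no representation with $g<r$.

For any class, let $\tau\in\mathbb R^D$ list the free coordinates of its remaining profiles. Partition the true classes into groups $I$ with equal $\tau$, and put

$$E=\sum_I(|I|^2-|I|),\qquad \kappa=P_r-E .$$

*The true representation has cost at most $\kappa$.* Write the contribution of group $I$ to $M_0$ as $A_IB_I^\top$, with one column per class. Replace the factors by $A_IS$ and $B_IS^{-\top}$, where $S$ is near the identity and has unit diagonal. This leaves $q$ unchanged. Since $A_I$ has independent columns, it gives an $E$-dimensional manifold of representations, and Lemma 2(3) applies.

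*Every real representation has rank at least $\kappa$.* Let $\Pi$ be the linear marginalization that sends a term with first two factors $\alpha,\beta$ to $\alpha\otimes\beta\otimes(1,\tau)$. Here the weight is absorbed in $\alpha$. Write $\Pi q=(M_0,\dots,M_D)$. After linear changes of coordinates,

$$M_0=\mathrm{diag}(I_r,0),\qquad M_1=\mathrm{diag}(\Lambda,0),$$

where $\Lambda$ is diagonal with a different value $\lambda_I$ on each group.

Take any real decomposition $\Pi q=\sum_b\alpha_b\otimes\beta_b\otimes(1,\tau_b)$ into nonzero terms. Let $\mathcal S$ be the sum of their three-way tangent spaces, and let $W=\mathrm{span}\{\alpha_b\beta_b^\top\}$. Since $M_0\in W$, we have $\dim W\ge r$. We count dimensions in three successive quotients of $\mathcal S$.

First, the elements of $\mathcal S$ whose first two matrices vanish include $W^{D-1}$.

Second, the projection of $\mathcal S$ to the first two matrices contains $(XM_0+M_0Y,\;XM_1+M_1Y)$ for all square matrices $X,Y$. Taking $X$ in the lower left block and $Y$ in the upper right block gives $r(k_1+k_2-2r)$ dimensions on which both leading $r\times r$ blocks vanish.

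Third, project to the two leading blocks, and let $(\Gamma_0,\Gamma_1)$ annihilate the image. Write $\bar\alpha_b,\bar\beta_b$ for the first $r$ coordinates, and $t_b$ for the first coordinate of $\tau_b$. Then

$$(\Gamma_0+t_b\Gamma_1)\bar\beta_b=0,\qquad \bar\alpha_b^\top(\Gamma_0+t_b\Gamma_1)=0,\qquad \bar\alpha_b^\top\Gamma_1\bar\beta_b=0. \tag{3.1}$$

We have $\sum_b\bar\beta_b\bar\alpha_b^\top=I_r$ and $\sum_bt_b\bar\beta_b\bar\alpha_b^\top=\Lambda$. The first two equations therefore give $\Gamma_0=-\Gamma_1\Lambda=-\Lambda\Gamma_1$. Hence $\Gamma_1$ is block diagonal, with blocks $\Gamma_I$, and it determines $\Gamma_0$.

The first equation in (3.1) now reads $(t_b-\lambda_I)\Gamma_I\bar\beta_{b,I}=0$. Thus $\bar\alpha_{b,I}^\top\Gamma_I\bar\beta_{b,I}=0$ for all groups but at most one, and the third equation gives the same for that group. The matrices $\bar\alpha_{b,I}\bar\beta_{b,I}^\top$ have rank at most one and sum to the identity, so they impose at least $|I|$ independent conditions on $\Gamma_I$. The annihilator has dimension at most $E$, and the image has dimension at least $2r^2-E$.

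Adding the three counts,

$$\dim\mathcal S\ \ge\ \kappa+1+(D-1)(\dim W-r). \tag{3.2}$$

So $\Pi\circ p$ has rank at least $\kappa$ wherever its value is $\Pi q$. In particular, $p$ has rank at least $\kappa$ at every real representation of $q$.

*For $g>r$ every representation has cost exceeding $\kappa$.* Otherwise Lemma 2 and (3.2) give a manifold of real representations with $\dim W=r$, of dimension

$$P_g-\kappa=E+(g-r)(d+1).$$

We show that the semialgebraic set of real representations with $\dim W=r$ has smaller dimension.

Choose $r$ classes whose matrices form a basis of $W$; there are finitely many choices of labels. Since $M_0$ has rank $r$, their $\alpha$'s are independent, and so are their $\beta$'s. The only rank-one matrices in $W$ are then multiples of the basis. Each other class therefore has weight zero or shares its first two profiles with a basis class.

Merging classes that share these profiles gives an $r$-term decomposition of $\Pi q$. Its weights are nonzero because $M_0$ has rank $r$. By (3.2), these decompositions form a set of dimension at most $P_r-\kappa=E$. Given one of them, each other class has at most $\max(d,D+1)=d$ free parameters, and the basis classes are then determined. The total is at most $E+(g-r)d$, a contradiction. Lemma 1 completes the proof. □

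## 4 Spurious classes at regular truths

We write $e_x$ for the indicator of a cell $x$ of a binary cube, and $|x|$ for its number of ones. The cells with a given value of $|x|$ form a *layer*. The support of a nonzero product table on the cube is a subcube.

### 4.1 Twenty classes against nineteen

**Theorem 2 (One spurious class).** *For five binary features and one feature with 19 states, there is a regular truth of order 19 at which*

$$Z_{20}\gtrsim N^3Z_{19}.$$

*Its 19 profiles for the last feature are linearly independent.*

*Proof.* Let $V$ consist of the 20 cells of $\{0,1\}^5$ in layers two and three. They induce a connected bipartite graph. Choose a spanning tree, and put $z_j=e_x+e_{x'}$ for its $j$th edge $\{x,x'\}$. Consider

$$T=\sum_{j=1}^{19}z_j\otimes e_j=\sum_{x\in V}e_x\otimes c_x,\qquad c_x=\sum_{j:\,x\in\text{edge }j}e_j .$$

*Uniqueness.* The $z_j$ are independent. Their span $H$ consists of the tables on $V$ with equal sums on the two layers. The heads of any 19-class representation must be a basis of $H$.

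A subcube in $V$ is a cell or an edge, so each head is an edge with equal entries. Each slice $z_j$ is a nonnegative combination of heads, so it is itself a head. This determines the representation.

*Full rank.* Suppose $\sum_j(\dot z_j\otimes e_j+z_j\otimes\dot c_j)=0$, with $\dot z_j$ tangent at $z_j$. Slice $j$ shows that $\dot z_j\in H$. The tangent space at $z_j$ is spanned by its two cells and the four neighboring parallel edges. Each of those edges has its own endpoint outside $V$. Hence $\dot z_j$ is a multiple of $z_j$, and independence of the $z_j$ makes every summand vanish.

*The second representation.* Each $x\in V$ has two neighbors $x'$ outside $V$. The tangent sum for the 20 terms is spanned by $\mathbb R^V\otimes\mathbb R^{19}$ and the 40 tensors $e_{x'}\otimes c_x$. The Jacobian rank is therefore at most $419$. Since $P_{20}=479$, Lemma 2(2) bounds the cost by $449$.

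The first representation has cost $P_{19}=455$. Lemmas 3 and 1 give the exponent $(455-449)/2=3$. □

### 4.2 Binary features

**Theorem 3 (Naive Bayes models).** *For every $m\ge8$ there is a regular truth of order $r=m2^m$ on $4m-1$ binary features at which, with $G=(m+1)2^m$,*

$$Z_G\gtrsim N^{\,m(m-7)2^{m-2}}\,Z_r .$$

*Proof.* Let $b_i=1^i0^{2m-1-i}$ for $0\le i\le2m-1$. These cells form an induced path in $\{0,1\}^{2m-1}$. Choose distinct numbers $t_w>0$ for $w\in\{0,1\}^m$, and put

$$T=\sum_w\sum_{i=0}^{2m-1}t_w^{\lceil i/2\rceil}\,e_{b_i}\otimes e_{(w,w)} .$$

*Uniqueness.* The support induces $2^m$ disjoint paths of $2m$ cells. A cover by $r$ subcubes must be the unique perfect matching. So the only $r$-class representation has terms proportional to $(e_{b_{2j}}+t_we_{b_{2j+1}})\otimes e_{(w,w)}$.

*Full rank.* Split a relation among tangent vectors according to the last $2m$ coordinates. A neighbor of $(w,w)$ is adjacent to exactly one other diagonal cell $(w',w')$. At this neighbor the relation involves the vectors $e_{b_{2j}}+te_{b_{2j+1}}$ for $t\in\{t_w,t_{w'}\}$, which are independent.

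At $(w,w)$ we need independence of the tangent spaces at the $m$ matched edges of one path. Each edge has an odd free coordinate $a$. Its tangent space is spanned by its two cells and the vectors $v_{a,i}$ obtained by flipping a coordinate $i\ne a$.

- For $i\le a-2$, the vector $v_{a,i}$ involves the cell $1^{i-1}01^{a-i}0\cdots0$. Its second run of ones has length at least two and ends at an odd position. No other spanning vector involves this cell.
- For $i\ge a+2$, it involves the cell $1^{a-1}0^{i-a}10\cdots0$. Its gap has length at least two and starts at an odd position. Again no other spanning vector involves this cell.
- The vectors with $i=a\pm1$ each involve one cell off the path, namely $1^{a-1}010\cdots0$ or $1^{a-2}010\cdots0$. These cells are all distinct.

Eliminating coefficients in this order leaves only the cells of the path, which are independent.

*The second representation.* On each path use the two end cells and the $m-1$ unmatched edges. These edges have equal entries. The $G$ terms are thus proportional to $y_j\otimes e_{(w,w)}$, with $y_j$ independent of $w$.

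Each tangent space has dimension $4m$. It contains the $2m$ vectors $y_j\otimes e_z$ with $z$ adjacent to $(w,w)$, and each of these belongs to two tangent spaces. So $\dim\mathcal T\le3mG$, and Lemma 2(2) bounds the cost by $\frac72mG-1$.

The first representation has cost $4mr-1$. The difference is $m(m-7)2^{m-1}$, and Lemmas 3 and 1 apply. □

## 5 Any number of spurious classes

When the last feature has many states, the dimension of the span of the heads matters more than the number of classes. We first isolate this mechanism in an example that is not regular.

**Proposition 1 (Four classes).** *For $G\ge5$ and $k>2G$ there is a positive $2\times2\times k$ table at which $Z_G\gtrsim N^{k/2-G}Z_g$ for all $g<G$, although four classes represent every table of this format.*

*Proof.* Partition the $k$ states into $G$ nonempty blocks with indicators $a_j$, and take $T=\sum_j(1,j)\otimes(1,j)\otimes a_j$. The heads span three dimensions, so the last factors can move in a space of dimension $(G-3)k$. The cost is at most $3k+2G-1$.

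If the heads of any representation span only three dimensions, they span the symmetric matrices. They are then positive semidefinite of rank one, and each of the $G$ distinct slices must itself be a head. For $g<G$, (2.1) therefore gives cost at least $4k-1$. Apply Lemmas 3 and 1. □

The main result achieves this at a regular truth and identifies the selected order.

**Theorem 4 (Any prescribed order).** *Let $256<G\le g_{\max}$ and $k>250G$. Take eight binary features, one feature with 243 states, and one with $k$ states. There are a regular truth of order 256 and $\eta>0$ such that*

$$Z_G\gtrsim N^{2k}Z_{256},\qquad Z_G\gtrsim N^\eta Z_g\quad\text{for all } g\le g_{\max},\ g\ne G .$$

*Under any prior on $\{1,\dots,g_{\max}\}$ with positive mass at $G$, the posterior probability of $G$ classes therefore tends to one. Under any prior on the positive integers with positive mass at $G$, the posterior probability of fewer than $G$ classes tends to zero.*

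### 5.1 The construction

Index the eight binary features by $\mathbb F_2^3$. Let $\mathcal C\subset\{0,1\}^8$ consist of the 14 nonconstant affine functions, which are the weight-four words of the extended Hamming code. We use the following facts.

- The words have pairwise distance at least four.
- They span $\mathbb R^8$, since their span contains all characters of $\mathbb F_2^3$. Hence $\lambda\cdot x$ is constant on $\mathcal C$ only if all $\lambda_i$ are equal.
- A subcube with $\ell$ fixed coordinates contains seven words if $\ell=1$, at most four if $\ell=2$, at most two if $\ell\in\{3,4\}$, and at most one if $\ell\ge5$. Two facets cover $\mathcal C$ only if they are opposite.

The last item follows from the distance bound and from the affine independence of any three distinct points of $\mathbb F_2^3$.

The ninth feature is a tag. It has a blank state with indicator $\phi_0$, and a state with indicator $\phi_x$ for each of the 242 cells $x\notin\mathcal C$. Put $u_x=\phi_0$ for $x\in\mathcal C$, and $u_x=\phi_0+\phi_x$ otherwise.

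Let $n=G-242\ge15$. Partition the $k$ states of the last feature into $n$ nonempty blocks with indicators $a_j$, and set

$$t_j=1000^j,\qquad y_j=(1,t_j)^{\otimes8},\qquad c_w=\sum_{j=1}^nt_j^w a_j\quad(0\le w\le8).$$

The vectors $c_0,\dots,c_8$ are linearly independent. Since $y_j(x)=t_j^{|x|}$, one table has the two representations

$$T=\sum_{x\in\{0,1\}^8}e_x\otimes u_x\otimes c_{|x|}, \tag{5.1}$$

$$T=\sum_{j=1}^ny_j\otimes\phi_0\otimes a_j+\sum_{x\notin\mathcal C}e_x\otimes\phi_x\otimes c_{|x|}. \tag{5.2}$$

The first has 256 independent heads. The second has $G$ heads, which span only $9+242=251$ dimensions.

In any representation of $T$, the support forces each head to be of one of two kinds. A *plain* head is $y\otimes\phi_0$, and we identify it with $y$. A head *tagged at $x$* is $e_x\otimes(\phi_x+\gamma\phi_0)$, with $x\notin\mathcal C$ and $\gamma\ge0$. Every $x\notin\mathcal C$ has a tagged head, and only plain heads contribute on $\mathcal C$.

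### 5.2 The short representation

**Lemma 4.** *Equation (5.1) is the only 256-class representation of $T$ up to relabeling, and its Jacobian has full rank.*

*Proof.* A 256-class representation has at most 14 plain terms. Fix $x\in\mathcal C$ and one state from each block. At each of these states, some plain term supplies at least $1/14$ of the entry $t_j^4$ at $x$. Since $n\ge15$, one term does so for two blocks $j<j'$. Call its head $y^x$.

Compare this term with $T$ at the neighbors of $x$. Block $j$ shows that changing a zero of $x$ to one multiplies $y^x$ by at most $14t_j$. Block $j'$ shows that changing a one to zero multiplies it by at most $14/t_{j'}$. Any other word $x'$ is reached by equally many changes of the two kinds, and at least two of each. As $y^x$ is a product,

$$\frac{y^x(x')}{y^x(x)}\le\Big(\frac{196}{1000}\Big)^2<\frac1{13}.$$

By diagonal dominance, the 14 heads $y^x$ have independent restrictions to $\mathcal C$. So they are all the plain heads, and there is exactly one tagged term at each $x\notin\mathcal C$. That term must be $e_x\otimes(\phi_x+\gamma_x\phi_0)\otimes c_{|x|}$.

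At every word the plain terms sum to $c_4$. By independence, the last factor of each plain term is a multiple of $c_4$. At $x\notin\mathcal C$ they sum to $(1-\gamma_x)c_{|x|}$, so they vanish outside layer four. A subcube within one layer is a single cell. Thus $y^x$ is proportional to $e_x$, and every $\gamma_x$ equals one. This is (5.1).

For the rank, take a relation among the tangent spaces and extract the coefficient of a cell $x$:

$$\sum_{x'\text{ adjacent to }x}\xi_{x',x}\,u_{x'}\otimes c_{|x'|}+\dot u_x\otimes c_{|x|}+u_x\otimes\dot c_x=0 .$$

Reduce the first factor modulo $u_x$ and the second modulo $c_{|x|}$. The cell $x$ and its neighbors include at most one word, so the reduced $u_{x'}$ are independent. The reduced $c_{|x'|}$ are nonzero. Hence all $\xi_{x',x}$ vanish, and the remaining equation says that the tangent vector at each term is zero. □

### 5.3 The long representation

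**Lemma 5 (Rigidity).** *If the heads of a representation of $T$ span at most 251 dimensions, then merging its terms with equal heads gives (5.2).*

*Proof.* Let $W$ be the space of tables $y$ on the cube such that $y\otimes\phi_0$ lies in the span of the heads. That span projects onto the 242 coordinates $e_x\otimes\phi_x$, so $\dim W\le9$.

For $x\notin\mathcal C$, let $\gamma_x$ be the least $\gamma$ among the heads tagged at $x$, and put $\mu_x=1-\gamma_x$. Put $\mu_x=1$ on $\mathcal C$. At $x\notin\mathcal C$ the blank and tagged entries of $T$ are equal. Therefore $\mu_x>0$ whenever some plain head is nonzero at $x$.

Define $m_w=\sum_{|x|=w}\mu_xe_x$. Subtracting multiples of the chosen tagged heads from a slice in block $j$ shows that $\sum_wt_j^wm_w\in W$. Since $n\ge9$, every $m_w$ lies in $W$.

Let $L$ count the nonzero $m_w$, and let $h$ be the least number of plain heads whose supports cover $\mathcal C$. A basis chosen from the restrictions of the plain heads to $\mathcal C$ covers $\mathcal C$, so these restrictions span at least $h$ dimensions. The $m_w$ with $w\ne4$ vanish on $\mathcal C$. Hence

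$$9\ \ge\ \dim W\ \ge\ h+L-1. \tag{5.3}$$

Let $\ell$ be the least number of fixed coordinates in the support of a plain head. That support meets $9-\ell$ layers, so $L\ge9-\ell$. Each positive value of $\ell$ contradicts (5.3):

- If $\ell\ge5$, then $h\ge14$.
- If $\ell\in\{3,4\}$, then $h\ge7$ and $L\ge5$.
- If $\ell=2$, then $h\ge4$ and $L\ge7$.
- If $\ell=1$, then either $h\ge3$ and $L\ge8$, or $h=2$. In the second case two opposite facets occur, so $L=9$.

Thus $\ell=0$, and $W$ is the span of $m_0,\dots,m_8$. In particular, every plain head is constant on $\mathcal C$.

A plain head that is nonzero on $\mathcal C$ therefore has full support. Taking logarithms shows that it is proportional to $(1,t)^{\otimes8}$ for some $t>0$. In a slice from block $j$, such heads contribute $\int t^w\,d\nu(t)$ to each blank entry in layer $w$, for some finite measure $\nu$ on $(0,\infty)$. This moment equals $t_j^4$ for $w=4$, and it is at most $t_j^w$ for every $w$. Hence

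$$\int t^3(t-t_j)^2\,d\nu\le0,$$

so $\nu$ is the unit mass at $t_j$. This accounts for all the blank entries. There are no other plain heads, and every tagged head has $\gamma=0$. □

**Lemma 6 (Exact cost).** *Put $K=n+8+(n-9)k$ and*

$$\kappa=P_G-K=251k+250G-n-9 .$$

*The representation (5.2) has Jacobian rank $\kappa$ and cost at most $\kappa$.*

*Proof.* Here $d+1=k+250$. Choose $t'_j$ near $t_j$ and $\mu_w$ near one, with $\mu_4=1$. The terms

$$(1,t'_j)^{\otimes8}\otimes\phi_0\otimes a'_j,\qquad e_x\otimes\big(\phi_x+(1-\mu_{|x|})\phi_0\big)\otimes c_{|x|}\quad(x\notin\mathcal C)$$

sum to $T$ whenever $\sum_j(t'_j)^wa'_j=\mu_wc_w$ for $0\le w\le8$. These are $9k$ independent linear conditions on the $a'_j$. We obtain a $K$-dimensional manifold of real representations. It remains to show that the kernel of the Jacobian has dimension at most $K$.

Tangent vectors at the terms of (5.2) can be written uniquely as

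$$\dot y_j\otimes\phi_0\otimes a_j+y_j\otimes\dot u_j\otimes a_j+y_j\otimes\phi_0\otimes\dot a_j,$$

$$\xi_x\otimes\phi_x\otimes c_{|x|}+e_x\otimes v_x\otimes c_{|x|}+e_x\otimes\phi_x\otimes\dot c_x .$$

Here $\dot y_j(x)=y_j(x)\,\lambda_j\cdot x$ with $\lambda_j\in\mathbb R^8$, and $\xi_x$ is supported on the neighbors of $x$. The vector $\dot u_j$ has no $\phi_0$ component, and $v_x$ has no $\phi_x$ component. Put $v_x=0$ for $x\in\mathcal C$, and suppose these tangent vectors sum to zero.

Consider the component with tag $z\notin\mathcal C$. At a word not adjacent to $z$, it reads $\sum_jt_j^4\dot u_j(z)a_j=0$. Hence all $\dot u_j$ vanish. At any cell $x\ne z$ it then reads $\xi_z(x)c_{|z|}+v_x(z)c_{|x|}=0$. Adjacent cells lie in different layers, so both coefficients vanish. At $x=z$ we get $\dot c_z=0$.

The blank component at a cell $x$ reads

$$\sum_jt_j^{|x|}\big[(\lambda_j\cdot x)a_j+\dot a_j\big]+v_x(0)\,c_{|x|}=0,$$

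where $v_x(0)$ is the $\phi_0$ coefficient. Comparing words shows that each $\lambda_j\cdot x$ is constant on $\mathcal C$, so each $\lambda_j$ has one free parameter. Then $v_x(0)$ depends only on $|x|$ and vanishes in layer four, which leaves eight parameters. Given these, the $\dot a_j$ satisfy $9k$ independent linear conditions. The total is $K$. □

*Proof of Theorem 4.* We show that for $g\ne G$, every $g$-class representation $\omega$ of $T$ has cost exceeding $\kappa$. If its heads span at least 252 dimensions, this follows from (2.1), because $k>250G$.

Otherwise Lemma 5 applies, and $g>G$. Let $\mathcal T_*$ be the tangent sum of (5.2), and let $H_*$ be the span of its heads. Merging terms with equal heads cannot enlarge the tangent sum, so $\mathcal T(\omega)\supseteq\mathcal T_*$. Thus the rank at $\omega$ is at least $\kappa$. By Lemma 2, it suffices to find real representations arbitrarily near $\omega$ with rank greater than $\kappa$. There are two cases.

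*Some class has weight zero.* The space $\mathcal T_*$ is proper, and the product distributions in any open set span all tables. Move that class slightly to a product distribution outside $\mathcal T_*$. The table is unchanged, and the rank is now greater than $\kappa$.

*Two terms $y\otimes c$ and $y\otimes c'$ share a head $y$.* Replace their last factors by $c+\zeta$ and $c'-\zeta$. The merged representation is unchanged, so the tangent sum still contains $\mathcal T_*$. Replacing the tag of $y$ by a different nonblank tag gives a tangent vector $\dot y\notin H_*$. The quotient $\mathcal T_*/(H_*\otimes\mathbb R^k)$ has dimension $\kappa+1-251k<k$. Hence $\dot y\otimes(c+\zeta)\notin\mathcal T_*$ for some arbitrarily small $\zeta$, and again the rank is greater than $\kappa$.

Now apply Lemma 3 to each $g\le g_{\max}$, with a common $\varepsilon$. By Lemma 4, $T_\varepsilon$ is a regular truth of order 256. Lemmas 1 and 6 give $Z_G\gtrsim N^\eta Z_g$ for $g\ne G$. Since $P_{256}-\kappa>5k-250G>4k$, they also give $Z_G\gtrsim N^{2k}Z_{256}$. The posterior statements follow from Bayes' rule. □

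## 6 Discussion

For a law of the kind derived by Schwartz and Sen to hold at a truth with several classes, regularity of that truth is not enough. Some hypothesis must control representations with more classes, which can lie far from the true parameter. Theorem 1 supplies one, and Theorem 2 shows that its two features cannot be reduced to one.

The failure is not particular to uniform priors. Lemma 1 needs only an upper bound on the prior density near the true representation and a lower bound near the competing one. The comparisons with the true order in Theorems 2–4 therefore hold for all priors whose densities are continuous and positive at interior parameters with distinct classes. These include all Dirichlet priors, and non-local priors that vanish only where classes coincide or on the boundary (Fúquene et al., 2019).

At the same truths, BIC over a finite range containing the true order selects that order with probability tending to one. Each larger model improves the maximized log likelihood by only $O_p(1)$, because the saturated multinomial model does no better. Here the parameter-counting approximation is consistent and the exact Bayes factor is not.

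### 6.1 Limitations

The counterexamples are special truths, and we make no claim of failure at generic parameters. The bounds do apply to data from any distribution within $O(N^{-1/2})$ of these truths. We have not computed the constants, so the results do not say at what sample size the wrong order takes over. In Theorem 4 the noise level may depend on $g_{\max}$, and convergence to exactly $G$ is proved only for priors supported in that range.

### 6.2 Open problems

With at least four features, the least order of a regular truth at which a Bayes factor diverges toward a larger model lies between 3 and 19. Its value is open. We also do not know whether the selected order is bounded by a function of the true order when all features are binary. Finally, it is open whether Theorem 1 remains true when its two features are replaced by two disjoint groups of features, as in the identifiability results of Allman et al. (2009).
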